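# THE FOUR-THIRDS PRICE OF CORRUPTION IN REGULAR PAIRWISE POTENTIAL GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Corruption of total size $C$ costs a single Tsallis-INF learner $O(C)$ extra suboptimal pulls and $O(\sqrt C)$ extra regret on the observed losses. We show that both laws change when learners must coordinate. Consider any finite game with mean losses in $(0,1)$, no payoff ties, and a non-pure Nash equilibrium. Any players with anytime $O(\sqrt T)$ regret against adaptive adversaries can be kept away from the pure equilibria for $\Omega(\min\{T,C^{4/3}\})$ rounds in expectation. We prove a matching upper bound for regular pairwise potential games, which include almost every two-player potential game and almost every network coordination game. If all players run importance-weighted Tsallis-INF and the budget holds pathwise, play converges almost surely to a pure equilibrium and differs from it in $O(\log T+C^{4/3})$ rounds in expectation. Each player's pseudo-regret is $O(\log T+C^{2/3})$, and the exponent $2/3$ is tight for this algorithm. The constants depend on the game, and neither corruption term has a logarithmic factor. The proof uses a potential on the players' scores to show that maintaining a tie near round $t$ costs the adversary order $t^{-1/4}$ per round.

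## 1 INTRODUCTION

Tsallis-INF has logarithmic regret in stochastic bandits and minimax regret in adversarial bandits (Zimmert & Seldin, 2021). It also tolerates corruption in the sense of Lykouris et al. (2018). The number of suboptimal pulls grows linearly with the budget $C$, which is unavoidable (Gupta et al., 2019). Anonymous (2027) shows that the corruption term in its observed-loss pseudo-regret is $O(\sqrt{CH})$, where $H$ is the sum of inverse gaps.

That work, following Ito et al. (2026), applies the bound to zero-sum games by treating the opponent's deviations as corruption. The reduction relies on an equilibrium fixed in advance. When a game has several equilibria, the learners must select one, and an adversary can attack the selection itself. How long can a budget $C$ delay it?

For a broad class of games the answer is $C^{4/3}$ rounds. Let $\mathrm{Off}_T$ be the expected number of the first $T$ rounds in which the played profile is not a pure Nash equilibrium. For independent Tsallis-INF players in a regular pairwise potential game (Section 2), under a pathwise budget, we prove
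$$\mathrm{Off}_T=O(\log T+C^{4/3}),\qquad \mathrm{Reg}^i_T=O(\log T+C^{2/3}).\tag{1}$$
Each player sees only its own realized loss. It needs no knowledge of $T$, $C$, the game, or the other players.

**Contributions.** Theorem 1 proves (1) and almost-sure convergence. Theorem 2 shows that, if the game has a non-pure equilibrium, the term $C^{4/3}$ is necessary for *all* learners with anytime $O(\sqrt T)$ regret against adaptive adversaries. Tsallis-INF therefore has the optimal corruption dependence among such learners in every regular pairwise potential game with more than one equilibrium. Proposition 3 shows that its regret term $C^{2/3}$ is attained in a $2\times2$ game.

**Table 1:** Orders for a fixed game under bandit feedback. Dashes mark quantities not compared here.

| Result | Setting | $\mathrm{Off}_T$ | Regret |
|---|---|---|---|
| Anonymous (2027) | one player, unique best arm | $\log T+C$ | $\log T+\sqrt C$ |
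| Ito et al. (2025) | zero-sum, unique pure equilibrium, $C=0$ | — | $\log T$ |
| Dong et al. (2024) | potential games, $C=0$ | — | $T^{4/5}$ |
| **Theorem 1** | regular pairwise potential games | $\log T+C^{4/3}$ | $\log T+C^{2/3}$ |
| **Theorem 2** | anytime $\sqrt T$-regret learners, no ties, a non-pure equilibrium | $\Omega(\min\{T,C^{4/3}\})$ | — |
| **Proposition 3** | Tsallis-INF, a $2\times2$ game, $T\asymp C^{4/3}$ | — | $\Omega(C^{2/3})$ |

**When it matters.** A single learner plays optimally in most rounds whenever $C=o(T)$. In games covered by both theorems, the threshold falls to $T^{3/4}$. Tsallis-INF coordinates in most rounds if $C=o(T^{3/4})$. A budget of order $T^{3/4}$ spoils a constant fraction of the rounds for any learners with the same adversarial guarantee.

**Why a new proof is needed.** Self-bounding and conditional-gap arguments require a reference action. Here the limiting equilibrium is random and influenced by the adversary. Monotonicity of the game's potential does not suffice either. Near round $t$, corruption of order $\sqrt t$ can raise the potential by a constant, so that approach only addresses times $t\gtrsim C^2$. At $t\asymp C^{4/3}$ the adversary can afford $t^{1/4}$ such interventions. We instead show that the cumulative scores separate and then change leader one action at a time.

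## 2 SETTING AND ALGORITHM

### 2.1 Games

There are $N$ players with disjoint action sets $\mathcal A_i$ and $K$ actions in total. We identify a pure profile $s$ with its set of actions. Throughout, the mean losses satisfy $0<\ell_i(s)<1$, and $\ell_{\min}$ is the smallest of them. For $a\in\mathcal A_i$ and a mixed profile $p$, put
$$g_a(p)=\ell_i(a,p_{-i}),\qquad \Delta_a(s)=\ell_i(a,s_{-i})-\ell_i(s).$$
The game has *no ties* if $\Delta_a(s)\ne0$ whenever $a\notin s$.

A *pairwise potential game* satisfies $\Delta_a(s)=\Phi(a,s_{-i})-\Phi(s)$ for
$$\Phi(s)=\sum_i u_{s_i}+\sum_{i<j}J_{s_is_j},$$
where $J$ is symmetric with zero diagonal blocks. Examples are all two-player exact potential games, network coordination games, and congestion games with affine costs.

A *face* $F$ is a set of actions containing at least one action of each player. It is *nontrivial* if it is not a pure profile. Let $\mathcal T_F$ be the space of vectors supported on $F$ that sum to zero in each player's block. Let $\Pi_F$ be the orthogonal projection onto $\mathcal T_F$, and put $J_F=\Pi_FJ\Pi_F$. An *equalizer* of $F$ is a mixed profile $p$ supported in $F$ with
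$$\Pi_Fg(p)=\Pi_F(u+Jp)=0.$$
The game is *regular* if, whenever a nontrivial face $F$ has an equalizer, that equalizer has support exactly $F$ and $J_F$ is invertible on $\mathcal T_F$.

For every $J$, the game is regular for all $u$ outside finitely many hyperplanes. Indeed, a violation puts $-\Pi_Fu$ in the image, under $p\mapsto\Pi_FJp$, of either the boundary of the face or a face with singular $J_F$. These images lie in finitely many proper affine subspaces of $\mathcal T_F$.

Regular games have no ties, since $J_F=0$ when only one player has a choice in $F$.

### 2.2 Corruption and regret

Write $\mathbb E_t$ for expectation given the history before round $t$. Stopping times refer to this filtration. In round $t$:

1. The history determines the mixed strategies $p_{t,i}$.
2. The environment draws tables $\ell_{t,i}(\cdot)$ with values in $[0,1]$, from a law that may depend on the history.
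3. The players draw $s_{t,i}\sim p_{t,i}$, independently of each other and of the tables given the history. Player $i$ observes $\ell_{t,i}(s_t)$.

The environment has *budget* $C$ if, almost surely,
$$\sum_{t\ge1}c_t\le C,\qquad c_t=\max_{i,s}\big|\mathbb E_t\ell_{t,i}(s)-\ell_i(s)\big|.\tag{2}$$
The noise is otherwise arbitrary and may be correlated across players. The observed-loss pseudo-regret is
$$\mathrm{Reg}^i_T=\max_{a\in\mathcal A_i}\mathbb E\sum_{t\le T}\big[\ell_{t,i}(s_t)-\ell_{t,i}(a,s_{t,-i})\big].$$

### 2.3 Tsallis-INF

For $a\in\mathcal A_i$ let $\hat\ell_{t,a}=\mathbf 1\{s_{t,i}=a\}\ell_{t,i}(s_t)/p_{t,a}$. The *scores* are $L_t=\sum_{r<t}\hat\ell_r$. Player $i$ uses the distribution $p_{t,i}$ minimizing
$$\langle p,L_{t,i}\rangle-2\sqrt t\sum_{a\in\mathcal A_i}\sqrt{p_a}.\tag{3}$$
The *deficit* of $a$ is $d_{t,a}=L_{t,a}-\min_{b\in\mathcal A_i}L_{t,b}$. An action with zero deficit is a *leader*.

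## 3 MAIN RESULT AND LOWER BOUNDS

With maxima over pure equilibria $s$, define
$$\Gamma=\max_s\sum_{a\notin s}\Delta_a(s)^{-2},\qquad H_i=\max_s\sum_{a\in\mathcal A_i\setminus s}\Delta_a(s)^{-1}.$$

**Theorem 1 (Coordination under corruption).** *Let all players use (3) in a regular pairwise potential game, and assume (2). Then $p_t$ converges almost surely to a pure Nash equilibrium $s^\infty$. For a universal constant $c_0$, a constant $A$ depending only on the game, and all $T$ and $C$,*
$$\mathrm{Off}_T\le\mathbb E\big|\{t\le T:s_t\ne s^\infty\}\big|\le c_0\Gamma\log T+A(1+C^{4/3}),$$
$$\mathrm{Reg}^i_T\le c_0H_i\log T+A(1+C^{2/3}).$$
*If no nontrivial face has an equalizer, the exponents $4/3$ and $2/3$ improve to $1$ and $1/2$.*

The last case includes one player with distinct means, where the corruption exponents agree with Anonymous (2027).

### 3.1 A lower bound for all no-regret learners

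The next result needs no potential structure. For a general algorithm, $p_{t,i}$ is the law of its action given its own past actions and observations. The attack therefore needs no access to private randomness.

**Theorem 2 (No regret forces a superlinear delay).** *Fix a finite game with mean losses in $(0,1)$, no ties, and a non-pure Nash equilibrium $p^*$. Let $k\ge2$ satisfy $\|g(p)-g(p^*)\|=O(\|p-p^*\|^{k-1})$; the value $k=2$ always does. There is a constant $A$ with the following property. Suppose each player's algorithm has pseudo-regret at most $R>0$ at time $n$ against every nonanticipating environment. If*
$$n\ge AR\qquad\text{and}\qquad C\ge A\,n^{1/k}R^{1-1/k},$$
*then some environment with budget $C$ gives $\mathrm{Off}_n\ge n/A$.*

Take $k=2$ and $R=O(\sqrt n)$ for all $n$. This gives $\mathrm{Off}_T=\Omega(\min\{T,C^{4/3}\})$ once the minimum exceeds a constant. More generally, anytime regret $O(n^\alpha)$ with $\alpha<1$ forces the superlinear order $C^{2/(1+\alpha)}$.

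Every regular game with more than one equilibrium has a non-pure one. Its pure equilibria are strict and so have index $+1$, while the indices of all equilibria sum to one (Gül et al., 1993).

Some structural assumption is needed in Theorem 1. Consider $k$ players with actions $\pm1$ and common loss $\frac12-\frac18\prod_js_j$. This is a potential game with no ties. Theorem 2 at the uniform equilibrium gives the order $C^{2k/(k+1)}$, which exceeds $C^{4/3}$ for $k\ge3$.

### 3.2 The regret exponent

**Proposition 3.** *Let two players with actions $\pm1$ and common mean loss $\frac12-\frac18s_1s_2$ use (3). This game is regular. For every sufficiently large $C$ there are a horizon $T\asymp C^{4/3}$ and an environment with budget $C$ under which both players have $\mathrm{Reg}^i_T=\Omega(C^{2/3})$.*

## 4 WHERE THE EXPONENT COMES FROM

**The attack.** The adversary cancels the interaction between the players and adds the restoring loss $\kappa(p_t-p^*)$. Their total regret against $p^*$ is then at least $\kappa\,\mathbb E\sum_t\|p_t-p^*\|^2$, so this sum is $O(\sqrt T)$. The attack costs order $\sum_t\|p_t-p^*\|$, which is $O(T^{3/4})$ in expectation by Cauchy–Schwarz.

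**No cheaper way to hold a tie.** Suppose the actions of a nontrivial face have nearly equal scores around round $n$. We construct a function of these scores with bounded gradient and drift at most $-\kappa n^{-1/4}+Ac_t$. Away from the equalizer it is a rescaling of the indefinite quadratic form of $J_F^{-1}$. Close to the equalizer, a second term records the effect of sampling noise in an unstable direction. Once $C\ll n^{3/4}$, the scores must therefore separate (Appendix B).

**After separation.** Deficits are now of order $n$, far above the budget. The adversary can intervene effectively only when an improving action catches up with a leader. Sampling noise makes it unlikely that two actions do so together. Play therefore follows a strict improvement path to a pure equilibrium (Appendix C). A moment bound of order greater than one controls the cost of failed attempts (Appendix D).

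## 5 DISCUSSION

An individual regret guarantee gives the adversary a cheap way to hold players at a mixed equilibrium. In regular pairwise potential games, no attack delays Tsallis-INF by a larger order.

**Limitations.** The constant $A$ is not explicit and may be very large. The upper bound concerns importance-weighted estimates and a pathwise budget on conditional means. The limiting equilibrium need not be the best one. The attacks are adaptive and use knowledge of the game and the algorithms. Proposition 3 concerns Tsallis-INF at one horizon for each budget; it is not a regret lower bound for all learners.

**Open problems.** We do not know whether $C^{4/3}$ is an upper bound in generic potential games with higher-order interactions. The exact exponent is also open for oblivious corruption, and for regular games with a unique equilibrium but with equalizers in nontrivial faces.

## REFERENCES

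Anonymous. Logarithm-free corruption bounds for Tsallis-INF. Under review at ICLR, 2027.

Q. Cui, Z. Xiong, M. Fazel, S. S. Du. Learning in congestion games with bandit feedback. NeurIPS, 2022.

J. Dong, B. Wang, Y. Yu. Convergence to Nash equilibrium and no-regret guarantee in (Markov) potential games. AISTATS, 2024.

F. Gül, D. Pearce, E. Stacchetti. A bound on the proportion of pure strategy equilibria in generic games. Mathematics of Operations Research, 1993.

A. Gupta, T. Koren, K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT, 2019.

A. Héliou, J. Cohen, P. Mertikopoulos. Learning with bandit feedback in potential games. NeurIPS, 2017.

S. Ito, H. Luo, T. Tsuchiya, Y. Wu. Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback. COLT, 2025.

S. Ito, H. Luo, A. Maiti, T. Tsuchiya, Y. Wu. Adversarial learning in games with bandit feedback: Logarithmic pure-strategy maximin regret. COLT, 2026.

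R. Kleinberg, G. Piliouras, É. Tardos. Multiplicative updates outperform generic no-regret learning in congestion games. STOC, 2009.

T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.

Y. Ma, Y. Wu, X. Zhu. Game redesign in no-regret game playing. IJCAI, 2022.

D. Monderer, L. S. Shapley. Potential games. Games and Economic Behavior, 1996.

R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. Annals of Probability, 1990.

B. Swenson, R. Murray, S. Kar. On best-response dynamics in potential games. SIAM Journal on Control and Optimization, 2018.

T. Tsuchiya, S. Ito, H. Luo. Corrupted learning dynamics in games. COLT, 2025.

B. H. Zhang et al. Steering no-regret learners to a desired equilibrium. EC, 2024.

J. Zimmert, Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

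## A BASIC ESTIMATES

Unless stated otherwise, $A$ and $\kappa$ denote large and small positive constants depending only on the game, and $c_0$ denotes a universal constant. Their values may change between lines.

A time $n$ is *late* if $n\ge n_0$ and $C\le\eta n$. The thresholds $n_0$ and $1/\eta$ are chosen sufficiently large after all other analysis parameters, independently of $C$ and $T$.

The optimality conditions for (3) give $p_{t,a}=t/(d_{t,a}+z)^2$, with a multiplier $z\in[\sqrt t,\sqrt{Kt}]$ for each player. Hence
$$\frac{t}{(d_{t,a}+\sqrt{Kt})^2}\le p_{t,a}\le\frac t{d_{t,a}^2}.\tag{4}$$
The estimates satisfy
$$0\le\hat\ell_{t,a}\le\frac1{p_{t,a}},\quad \mathbb E_t\hat\ell_{t,a}\le1,\quad |\mathbb E_t\hat\ell_{t,a}-g_a(p_t)|\le c_t,\quad \mathbb E_t\hat\ell_{t,a}^2\le\frac1{p_{t,a}}.\tag{5}$$
A leader has probability at least $1/K$, so
$$-K\le d_{t+1,a}-d_{t,a}\le\hat\ell_{t,a}.\tag{6}$$

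Let $\Delta=\min_{s,\,a\notin s}|\Delta_a(s)|$. For a fixed profile $s$ and $a\in\mathcal A_i\setminus s$, put $y_{t,a}=L_{t,a}-L_{t,s_i}$. Then
$$\big|\mathbb E_t[y_{t+1,a}-y_{t,a}]-\Delta_a(s)\big|\le2c_t+2\sum_{b\notin s\cup\mathcal A_i}p_{t,b}.\tag{7}$$
We say $p_t$ is *near* $s$ if $\sum_{b\notin s}p_{t,b}\le\Delta/8$. In that case $y_{t,a}=d_{t,a}$, the increment of $y_{t,a}$ is at least $-2$, and its conditional second moment is at most $1/p_{t,a}+2$.

**Lemma 4 (FTRL with a changing leader).** *Let $\psi_t=\sum_{a\in\mathcal A_i}\sqrt{p_{t,a}}-\max_{a\in\mathcal A_i}\sqrt{p_{t,a}}$. Then $\mathrm{Reg}^i_T\le3+6\,\mathbb E\sum_{t\le T}\psi_t/\sqrt t$.*

*Proof.* This is the argument of Zimmert & Seldin (2021), with the distinguished action chosen separately in each round. Restrict all vectors to $\mathcal A_i$. Define
$$f_t(L)=\min_p\Big\{\langle p,L\rangle-2\sqrt t\Big(\sum_a\sqrt{p_a}-1\Big)\Big\},\qquad r_t=\langle p_t,\hat\ell_t\rangle+f_t(L_t)-f_t(L_{t+1}).$$
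We have $f_0(0)=0$, $f_T(L)\le\min_aL_a$, and $f_{t-1}(L_t)-f_t(L_t)\le2\psi_t/\sqrt t$. Telescoping bounds the regret by $\mathbb E\sum_t(r_t+2\psi_t/\sqrt t)$.

Always $r_t\le1$. For $t\ge4$, let $e_a=\hat\ell_{t,a}-\ell_{t,i}(s_t)\ge-1$. Subtracting this common shift and dropping the simplex constraint gives
$$r_t\le\sum_a\max_{q\ge0}\Big\{(p_{t,a}-q)e_a-\frac{\sqrt t(\sqrt q-\sqrt{p_{t,a}})^2}{\sqrt{p_{t,a}}}\Big\}=\sum_a\frac{p_{t,a}^{3/2}e_a^2}{\sqrt t+\sqrt{p_{t,a}}\,e_a}.$$
Since $\mathbb E_te_a^2\le(1-p_{t,a})/p_{t,a}$, we get $\mathbb E_tr_t\le2\sum_a\sqrt{p_{t,a}/t}\,(1-p_{t,a})\le4\psi_t/\sqrt t$. □

We measure the size of a state by
$$V_t=t^{-2/5}\sum_a(t+d_{t,a})^{3/2}\ \ge\ t^{11/10}.$$

**Lemma 5 (Moments).** *Let $\sigma\le\sigma'$ be stopping times with $\sigma$ late.*

*(a) If $\sigma'$ is finite, $\mathbb E_\sigma V_{\sigma'}\le V_\sigma+A\,\mathbb E_\sigma(\sigma')^{11/10}$. Also $\mathbb EV_n\le An^{11/10}$ for all $n$.*

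*(b) If $s$ is not an equilibrium and $p_t$ is near $s$ for $\sigma\le t<\sigma'$, then $\mathbb E_\sigma(\sigma')^{11/10}\le AV_\sigma$.*

*Proof.* For $t$ above a constant, $(t+1)^{-2/5}\le t^{-2/5}(1-0.39/t)$.

(a) Put $z_t=t+d_{t,a}$. Its increment is at most $x=1+\hat\ell_{t,a}$. For $t\ge K$, (4) and (5) give $\mathbb E_tx\le2$ and $\mathbb E_tx^2\le3+z_t^2/t$. Taylor's formula yields
$$\mathbb E_tz_{t+1}^{3/2}\le\big(1+\tfrac3{8t}\big)z_t^{3/2}+Az_t^{1/2}.$$
The drift of $t^{-2/5}z_t^{3/2}$ is thus at most $t^{-2/5}(Az_t^{1/2}-0.015z_t^{3/2}/t)\le At^{1/10}$. Sum over actions and times. This argument does not use the budget. Since $V_t$ is bounded on any fixed initial interval, the second claim also follows.

(b) Choose $a$ with $\Delta_a(s)<0$ and put
$$z_t=y_{t,a}+\Delta t/2+2\Big(C-\sum_{r<t}c_r\Big).$$
Before $\sigma'$, its drift is nonpositive by (7). Its increment is at least $-4$ and has second moment at most $z_t^2/t+A$. Through time $\sigma'$ we have $z_t\ge\Delta t/4$. Therefore
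$$\mathbb E_tz_{t+1}^{3/2}\le z_t^{3/2}+\tfrac38(z_t-4)^{-1/2}(z_t^2/t+A)\le(1+0.38/t)z_t^{3/2}.$$
The stopped process $t^{-2/5}z_t^{3/2}$ is a supermartingale. It dominates $\kappa t^{11/10}$, and it starts below $AV_\sigma$ because $C\le\sigma$. □

## B THE COST OF HOLDING A TIE

**Lemma 6.** *Fix a nontrivial face $F$, any $\gamma>0$, and a sufficiently small $\gamma'>0$. Let $n$ be late and let $n\le\nu\le\theta\le2n$ be stopping times. Suppose that, for $\nu\le t<\theta$, deficits outside $F$ are at least $\gamma n$ and deficits in $F$ are below $\gamma'n$. Then*
$$\mathbb E_\nu(\theta-\nu)\le A\big(\sqrt{\gamma'}\,n+n^{1/4}C\big).$$
*If $F$ has no equalizer, the factor $n^{1/4}$ may be removed.*

*Proof.* Write $\Pi=\Pi_F$. All one-step estimates concern $\nu\le t<\theta$. Constants in $O(\cdot)$ may depend on $\gamma$.

By (4), the probability outside $F$ is $O(1/n)$. Let $p'_t$ solve (3) with those actions deleted. Deletion increases each remaining probability, so $\|p_t-p'_t\|=O(1/n)$. The leaders lie in $F$, so $d_{t,a}\le2\|\Pi L_t\|$ for $a\in F$. By (4) and (5), both $\|\Pi\hat\ell_t\|$ and $\mathbb E_t\|\Pi\hat\ell_t\|^2$ are at most $A(1+\|\Pi L_t\|^2/n)$. In particular, if $\theta>\nu$, then $\|\Pi L_t\|\le A\gamma'n$ through time $\theta$.

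**No equalizer.** The set of vectors $\Pi g(p)$, for $p$ supported in $F$, is compact and convex and omits zero. So some unit vector $e\in\mathcal T_F$ has $\langle e,g(p)\rangle\ge\kappa$ for all such $p$. The process $\langle e,L_t\rangle$ has drift at least $\kappa/2-Ac_t$ and magnitude at most $A\gamma'n$. Optional stopping proves the claim.

**Coordinates at an equalizer.** Now let $p^*$ be an equalizer. Let $P(x)$, for $x\in\mathcal T_F$, solve (3) on $F$ with $t=1$ and scores $x$. The map $P$ is smooth. Its derivative is minus the inverse Hessian of the regularizer restricted to $\mathcal T_F$, so it is block diagonal and negative definite there.

Since $p^*$ has support $F$, it equals $P(x^*)$ for $x^*=\Pi((p^*_a)^{-1/2})_{a\in F}$. Put
$$\zeta_t=\Pi L_t-\sqrt t\,x^*,\qquad e_t=p'_t-p^*=P(x^*+\zeta_t/\sqrt t)-p^*,\qquad \mu=\min\{\|\zeta_t\|/\sqrt n,1\}.$$
Integrating the derivative of $P$ along a ray gives
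$$\langle\zeta_t,e_t\rangle\le-\kappa\|\zeta_t\|\mu,\qquad\|e_t\|\le A\mu.\tag{8}$$
The increment $\xi_t=\zeta_{t+1}-\zeta_t$ satisfies
$$\|\mathbb E_t\xi_t-J_Fe_t\|\le Ac_t+O(n^{-1/2}),\qquad \|\xi_t\|+\mathbb E_t\|\xi_t\|^2\le A(1+\|\zeta_t\|^2/n).\tag{9}$$

**The outer potential.** Let $h=n^{1/4}$. For a small constant $\lambda$, define
$$\varrho=(\|\zeta\|^2+h^2)^{1/2},\qquad Q=\tfrac12\langle\zeta,J_F^{-1}\zeta\rangle,\qquad G=Q^2+\lambda^2\varrho^4,$$
$$W(\zeta)=Q\,\omega(G),\qquad\omega(G)=G^{-1/4}(1+G/n^2)^{-1/8}.$$
We have $-3/8\le G\omega'/\omega\le-1/4$, and
$$\nabla W=(\omega+2Q^2\omega')J_F^{-1}\zeta+4\lambda^2\varrho^2Q\omega'\zeta.$$
The first coefficient is at least $\omega/4$. The second vector has norm at most $\lambda\omega\|\zeta\|$, because $G\ge2\lambda|Q|\varrho^2$. By (8), we can fix $\lambda$ so that
$$\langle\nabla W,J_Fe_t\rangle\le-\kappa\omega\|\zeta_t\|\mu.$$

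Put $\phi=\min\{1,(\sqrt n/\varrho)^{1/2}\}$. Since $G\asymp\varrho^4$, differentiation gives
$$\omega\asymp\phi/\varrho,\qquad|W|\le A\phi\varrho,\qquad\|\nabla W\|\le A\phi,\qquad\|\nabla^2W\|\le A\phi/\varrho.$$
For small $\gamma'$, (9) gives $\|\xi_t\|\le\varrho/2$. Taylor's formula then yields
$$\mathbb E_t[W(\zeta_{t+1})-W(\zeta_t)]\le\frac\phi\varrho\Big[-\kappa\|\zeta_t\|\mu+A\Big(1+\frac{\varrho^2}n\Big)\Big]+Ac_t+O(n^{-1/2}).\tag{10}$$
Choose a large constant $A_0$, and recall that $\varrho\le A\gamma'n$ with $\gamma'$ small. If $\|\zeta_t\|\ge A_0h$, the first term on the right is at most $-\kappa\phi\mu$, and $\phi\mu\ge\kappa n^{-1/4}$. If $\|\zeta_t\|<A_0h$, that term is at most $An^{-1/4}$.

**The inner potential.** Let $M=-DP(x^*)$. The operator $MJ_F$ is invertible and similar to a symmetric operator. Its diagonal blocks vanish, so its trace is zero. Hence $MJ_Fv=-\lambda_1v$ for some $\lambda_1>0$ and unit vector $v\in\mathcal T_F$.

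For $\|\zeta_t\|\le3n^{1/3}$, the increments are bounded and
$$\langle v,J_Fe_t\rangle=\frac{\lambda_1\langle v,\zeta_t\rangle}{\sqrt t}+O(n^{-1/3}),\qquad\kappa-Ac_t\le\mathbb E_t\langle v,\xi_t\rangle^2\le A.\tag{11}$$
The first relation is the linearization of $P$. For the lower bound, let each player choose an action of $F$ maximizing its coordinate of $v$. These coordinates are nonnegative and not all zero. The resulting profile has probability at least $\kappa$, and all its mean losses are at least $\ell_{\min}-c_t$. Jensen's inequality, conditional on this profile, gives the bound.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on the unit ball and zero outside the ball of radius two. Define
$$Y(\zeta)=h\,\chi(\zeta/n^{1/3})\log(1+z^2),\qquad z=\frac{\langle v,\zeta\rangle}{Bh}.$$
Its gradient is bounded. If $\|\zeta_t\|\le n^{1/3}/2$, a second-order expansion and (11) bound its drift below by
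$$n^{-1/4}\Big[\frac{\lambda_1z^2}{1+z^2}+\frac{\kappa-Az^2}{B^2(1+z^2)^2}\Big]-Ac_t-O(n^{-1/3}).$$
For a large constant $B$, the bracket is bounded below by a positive constant.

In the annulus $n^{1/3}/2\le\|\zeta_t\|\le3n^{1/3}$, the drift of $Y$ is at least $-An^{-1/4}\log n-Ac_t$. Indeed, differentiating $\chi$ contributes $O(n^{-1/4}\log n)$, and the other terms are $O(n^{-1/4})$ by (11). The first term of (10) is at most $-\kappa n^{-1/6}$ there, which dominates this loss. Beyond the annulus $Y=0$, so its increment is nonnegative.

**Conclusion.** For a large constant $B'$ and late $n$, the function $\Psi=W-B'Y$ satisfies, in every region,
$$\mathbb E_t[\Psi(\zeta_{t+1})-\Psi(\zeta_t)]\le-\kappa n^{-1/4}+Ac_t.$$
Also $|\Psi|\le A\sqrt{\gamma'}\,n^{3/4}$ through time $\theta$. Optional stopping finishes the proof. □

At scale $n$, call the state *$\gamma$-separated at $s$* if $d_{t,a}\ge\gamma n$ for all $a\notin s$.

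**Corollary 7.** *For every $\varepsilon>0$ there are $\gamma,\eta_0>0$ with the following property. If $n$ is late and $C\le\eta_0n^{3/4}$, then from any history at time $n$, a $\gamma$-separated state is reached by time $2n$ with probability at least $1-\varepsilon$. If no nontrivial face has an equalizer, lateness alone suffices.*

*Proof.* Start with $F$ equal to all actions and $\gamma_0=1/2$. At the start of stage $j$, deficits outside $F$ are at least $2\gamma_jn$. By (6), they remain at least $\gamma_jn$ for $\lfloor\gamma_jn/K\rfloor$ rounds.

If $F$ is nontrivial, wait at most that long for an action in $F$ to reach deficit $2\gamma_{j+1}n$, where $\gamma_{j+1}\le\gamma_j/2$. Delete that action from $F$. The leaders remain, so $F$ is still a face.

By Lemma 6 and Markov's inequality, the stage fails with probability at most $A(\sqrt{\gamma_{j+1}}+Cn^{-3/4})/\gamma_j$. Without equalizers, $Cn^{-3/4}$ is replaced by $C/n$. Choose the $\gamma_j$ successively, and then $\eta_0$, to make each bound at most $\varepsilon/K$. There are at most $K$ stages, of total length at most $n$. □

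## C IMPROVEMENT STEPS

Call $a\notin s$ *improving* at $s$ if $\Delta_a(s)<0$, and *worsening* otherwise.

**Lemma 8 (Worsening actions stay behind).** *Fix $0<\beta<\gamma\le1$. Let $\nu$ be a late stopping time, and let $b$ be worsening at $s$ with $d_{\nu,b}\ge\gamma\nu$. Put $\underline d_t=\beta\nu^{1/4}t^{3/4}$. Let $\sigma\ge\nu$ be a stopping time such that $p_t$ is near $s$ and $d_{t,b}>\underline d_t$ for $\nu\le t<\sigma$. Then*
$$\mathbb E_\nu\big[(\sigma/\nu)^{12};\ \sigma<\infty,\ d_{\sigma,b}\le\underline d_\sigma\big]\le A(\beta/\gamma)^{52}.\tag{12}$$
*With sums over $\nu\le t<\sigma$ and $t\le T$,*
$$\mathbb E_\nu\sum_tp_{t,b}\le\frac A\gamma+\frac{c_0}{\Delta_b(s)^2}\,\mathbb E_\nu\sum_t\frac1t.\tag{13}$$

*Proof.* Write $\Delta_b=\Delta_b(s)$ and $z_t=y_{t,b}+2\sum_{r=\nu}^{t-1}c_r$. Lateness gives $2C\le\beta\nu$ and $\underline d_t\ge\max\{4,\sqrt{Kt}\}$.

Before $\sigma$ we have $d_{t,b}\le z_t\le2d_{t,b}$. The increment of $z_t$ is at least $-2$, has mean at least $\Delta_b/2$, and has second moment at most $20z_t^2/t$. For $f_t=t^jz_t^{-q}$ with $(j,q)=(1,1)$ or $(51,52)$, Taylor's formula gives
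$$\mathbb E_t[f_{t+1}-f_t]\le f_t\Big(\frac{c_0}t-\frac{\Delta_b}{2z_t}\Big)\le-\frac{\Delta_b}4t^jz_t^{-q-1}+c_0\Delta_b^{-q}t^{j-q-1}.$$
For the last step, the positive term is absorbed unless $z_t$ exceeds a universal multiple of $\Delta_bt$.

Summing with $(j,q)=(1,1)$ and using $p_{t,b}\le4t/z_t^2$ proves (13). With $(51,52)$, summation and Fatou's lemma give $\mathbb E_\nu[f_\sigma;\sigma<\infty]\le A\gamma^{-52}/\nu$. On the event in (12), $z_\sigma\le2\underline d_\sigma$, so $f_\sigma\ge(2\beta)^{-52}\nu^{-1}(\sigma/\nu)^{12}$. □

**Lemma 9 (One action switches at a time).** *Fix $\Lambda\ge2$ and $\gamma,\varepsilon\in(0,1)$. There is $\gamma'>0$ with the following property for late $n$. Suppose that at a stopping time $\nu\in[n,\Lambda n]$ the state is $\gamma$-separated at a non-equilibrium profile $s$. Then there is a stopping time $\nu'\ge\nu$ with $\mathbb E_\nu V_{\nu'}\le AV_\nu$ such that, with conditional probability at least $1-\varepsilon$, one of the following holds:*

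- *$\nu'>\Lambda n$;*
- *the state at $\nu'$ is $\gamma'$-separated at some $s'$ with $\Phi(s')<\Phi(s)$.*

*The constant $A$ does not depend on $\Lambda$, $\gamma$, or $\varepsilon$.*

*Proof.* Let $D=4K/\Delta+2$. We will choose $\beta<\gamma/\Lambda$, then an integer $r$, then scales $\gamma_1,\dots,\gamma_r$ with $D\gamma_1<\beta$ and $D\gamma_{j+1}<\gamma_j$. Put $w_j=\gamma_jn$ and $l_j=\lceil4w_j/\Delta\rceil$.

Let $\sigma_j$ be the first time after $\nu$ at which an action outside $s$ has deficit at most $w_j$, capped at $\lceil2\Lambda n\rceil$. Set $\nu'=\sigma_r+l_r\le2\sigma_r$. Before $\sigma_r$, the probability outside $s$ is at most $2K\Lambda/(\gamma_r^2n)$, so $p_t$ is near $s$. Lemma 5 gives the moment bound.

Call $\sigma_j$ *good* if $\sigma_j\le\Lambda n$ and all worsening deficits have stayed above $\beta n$ through $\sigma_j$. Apply (12) with $\gamma/\Lambda$ in place of $\gamma$. For small $\beta$, the second condition fails with probability at most $\varepsilon/3$. At a good $\sigma_j$, any action outside $s$ with deficit at most $w_j$ is improving.

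**Motion within one scale.** Fix a good $\sigma_j$ and consider the next $l_j$ rounds.

(i) By (6), a deficit initially above $Dw_j$ remains above $w_j$.

(ii) Let $a$ have initial deficit at most $Dw_j$. The martingale $\sum_t(\hat\ell_{t,a}-\mathbb E_t\hat\ell_{t,a})$ stays within $w_j/4$ with probability at least $1-A\gamma_j$. Indeed, until it leaves this range, the deficit is at most $3Dw_j$, so $1/p_{t,a}\le Aw_j^2/n$. The maximal inequality bounds the exit probability by $Al_j(w_j^2/n)/w_j^2\le A\gamma_j$.

(iii) Let $a\in\mathcal A_i$ be improving with deficit at most $w_j$. Suppose the events in (ii) hold for $a$ and $s_i$. If the other players keep total probability at most $\Delta/8$ outside $s$, then (7) gives
$$y_{\sigma_j+l_j,a}\le w_j-3w_j+w_j/2+2C\le-w_j.$$
In particular, for $j<r$, we have $\sigma_{j+1}\le\sigma_j+l_j$ with probability at least $1-A\gamma_j$.

**Two actions rarely arrive together.** Fix distinct improving actions $a,b$. Let $E_j$ be the event that $\sigma_j$ is good and both their deficits are then at most $Dw_j$. By (i) and (iii), the conditional probability of $E_{j+1}$ is at most $A\gamma_j$ outside $E_j$.

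On $E_j$, consider
$$Z_t=\frac{y_{t,a}}{|\Delta_a(s)|}-\frac{y_{t,b}}{|\Delta_b(s)|}.$$
Let $\theta$ be the earliest of $\sigma_{j+1}$, $\sigma_j+l_j$, and the exits in (ii) for $a$ and $b$. Then $\theta=\sigma_{j+1}$ with probability at least $1-A\gamma_j$.

The leading drifts in $Z$ cancel. By (7), its total drift up to $\theta$ has magnitude at most $A(C+\Lambda/\gamma_r^2)$. For late $n$, this is an arbitrarily small multiple of $\gamma_j^{3/2}n$.

Let $X$ be the martingale part of $Z_\theta-Z_{\sigma_j}$. Its increments and their conditional variances are at most $Aw_j^2/n$. The Burkholder–Rosenthal inequality gives $\mathbb E_{\sigma_j}X^4\le A(w_j^3/n)^2$.

For a lower bound on its variance, consider the first $\lfloor w_j/(4K)\rfloor$ rounds. By (6), all deficits outside $s$ exceed $w_j/2$ during them. With probability at least $1/2$, these rounds all precede $\theta$. Let $a\in\mathcal A_i$. The profile $(a,s_{-i})$ has probability at least $p_{t,a}/2$, and on it $Z$ increases by at least $\ell_{t,i}(a,s_{-i})/p_{t,a}$.

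If $c_t\le\ell_{\min}/2$, the second moment of the increment is therefore at least $\ell_{\min}^2/(8p_{t,a})$. Its mean is bounded, so by (4) its variance is at least $\kappa w_j^2/(\Lambda n)$. At most $2C/\ell_{\min}$ rounds have larger $c_t$. Hence
$$\mathbb E_{\sigma_j}X^2\ge\kappa w_j^3/(\Lambda n).$$

Apply the Paley–Zygmund inequality to $(Z_{\sigma_j}+X)^2$. For some $\kappa_\Lambda>0$ depending only on the game and $\Lambda$,
$$\Pr\nolimits_{\sigma_j}\big(|Z_\theta|\ge\kappa_\Lambda\gamma_j^{3/2}n\big)\ge\kappa_\Lambda.$$
On $E_{j+1}$ we have $|Z_{\sigma_{j+1}}|\le Dw_{j+1}/\Delta$. Choosing $D\gamma_{j+1}/\Delta<\kappa_\Lambda\gamma_j^{3/2}$ gives
$$\Pr\nolimits_\nu(E_{j+1})\le(1-\kappa_\Lambda)\Pr\nolimits_\nu(E_j)+A\gamma_j.$$
For large $r$ and small $\gamma_1$, the probability that $E_r$ holds for any pair is at most $\varepsilon/3$.

**The switch.** Suppose $\sigma_r$ is good and $E_r$ holds for no pair. One improving action $a\in\mathcal A_i$ has deficit at most $w_r$, and all other deficits outside $s$ exceed $Dw_r$. By (i), the latter stay above $w_r$ through $\nu'$, so (iii) applies. With probability at least $1-A\gamma_r\ge1-\varepsilon/3$, the action $s_i$ has deficit at least $w_r$ at $\nu'$. The state is then $\gamma_r$-separated at $(a,s_{-i})$, whose potential is smaller. □

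## D PROOF OF THEOREM 1

Put $\alpha=10/11$, so that $V_t^\alpha\ge t$. We divide time into attempts, used only in the analysis. The first starts at $n_1=\lceil A_1(1+C^{4/3})\rceil$. If no nontrivial face has an equalizer, take $n_1=\lceil A_1(1+C)\rceil$. The constant $A_1$ is chosen last, so that every $n\ge n_1$ is late and satisfies the hypothesis of Corollary 7.

**One attempt.** An attempt starting at a stopping time $\sigma$ sets $n=\lceil V_\sigma^\alpha\rceil$ and waits until round $n$. It applies Corollary 7 and then applies Lemma 9 repeatedly, with successive separation parameters.

This search ends at a time $\nu$ when it reaches a separated equilibrium, when a stage fails, or when a stage ends after $\Lambda n$. It succeeds if it reaches a separated equilibrium by time $\Lambda n$.

Since $\Phi$ decreases at each step, the number of steps is at most the number of profiles. Lemmas 5 and 9 give
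$$\mathbb E_\sigma V_\nu\le An^{11/10},\tag{14}$$
with $A$ independent of $\Lambda$ and $\varepsilon$. Thus the search fails with probability at most $A(\varepsilon+\Lambda^{-11/10})$. By Hölder's inequality, we can fix $\Lambda$ and $\varepsilon$ so that
$$\mathbb E_\sigma[V_\nu^\alpha;\text{ failure}]\le An(\varepsilon+\Lambda^{-11/10})^{1/11}\le n/8.$$
After a failure, the next attempt starts at $\sigma'=\nu$.

After a success at $s$, all deficits outside $s$ are at least $\gamma\nu$, for a constant $\gamma>0$. Let $\sigma'$ be the first time one of them is at most $\beta\nu^{1/4}t^{3/4}$. Call $[\nu,\sigma')$ a *stay*. During a stay, (4) gives
$$\sum_{a\notin s}p_{t,a}\le\frac K{\beta^2\sqrt{\nu t}},\tag{15}$$
so $p_t$ is near $s$. By (12),
$$\Pr\nolimits_\nu(2^j\nu\le\sigma'<\infty)\le\varepsilon'2^{-12j},$$
where $\varepsilon'\to0$ as $\beta\to0$. Apply Hölder's inequality and Lemma 5(a) on each dyadic interval:
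$$\mathbb E_\nu[V_{\sigma'}^\alpha;\sigma'<\infty]\le\sum_{j\ge0}A2^jV_\nu^\alpha(\varepsilon'2^{-12j})^{1/11}\le A(\varepsilon')^{1/11}V_\nu^\alpha.$$
By (14), a small $\beta$ makes the expectation of this contribution at most $n/8$. If $\sigma'$ is finite, the next attempt starts there.

**Summing the attempts.** Since $n\le2V_\sigma^\alpha$, the two cases together give
$$\mathbb E_\sigma[V_{\sigma'}^\alpha;\sigma'<\infty]\le\tfrac12V_\sigma^\alpha.$$
The expected sum of $V_\sigma^\alpha$ over all attempts is therefore at most $2\,\mathbb EV_{n_1}^\alpha\le An_1$. Each term is at least $n_1$, so the expected number of attempts is at most $A$.

The last attempt almost surely ends in an infinite stay, at an equilibrium $s^\infty$. By (15), $p_t\to s^\infty$. Let $\tau$ be the start of that stay. For each attempt, (14) gives $\mathbb E_\sigma\nu\le AV_\sigma^\alpha$. Summing yields
$$\mathbb E\tau\le An_1.$$

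**The two bounds.** Every round with $s_t\ne s^\infty$ either precedes $\tau$ or is a deviation from the profile of a stay. The stays are disjoint and begin at stopping times. Summing (13) over actions and stays gives
$$\mathbb E\big|\{t\le T:s_t\ne s^\infty\}\big|\le An_1+c_0\Gamma\log T.$$

In Lemma 4, the rounds before $\tau$ contribute at most $A\,\mathbb E\sqrt\tau\le A\sqrt{n_1}$. During a stay at $s$,
$$\frac{\psi_t}{\sqrt t}\le\sum_{b\in\mathcal A_i\setminus s}\Big(\Delta_b(s)p_{t,b}+\frac1{\Delta_b(s)t}\Big).$$
By (13), all stays together contribute at most $A+c_0H_i\log T$. Substituting $n_1$ completes the proof. □

## E LOWER-BOUND CONSTRUCTIONS

### E.1 Proof of Theorem 2

Put $e_t=p_t-p^*$ and
$$\tilde g_t=g(p^*)+\kappa\|e_t\|^{k-2}e_t.$$
Choose $\kappa$ so that all entries lie in $[0,1]$. For a small constant $\delta$, use the tables
$$\ell_{t,i}(s)=\begin{cases}\ell_i(s)+\tilde g_{t,s_i}-g_{s_i}(p_t),&\|e_t\|\le\delta,\\ \tilde g_{t,s_i},&\|e_t\|>\delta.\end{cases}$$
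They take values in $[0,1]$. In both cases $c_t\le A\|e_t\|^{k-1}$, and action $a$ has mean loss $\tilde g_{t,a}$ against the other players.

Each player faces a nonanticipating bandit environment. Since $p^*$ is an equilibrium, $\langle e_t,g(p^*)\rangle\ge0$. Adding the players' regrets against $p^*$ gives
$$\kappa\,\mathbb E\sum_{t\le n}\|e_t\|^k\le\mathbb E\sum_{t\le n}\langle e_t,\tilde g_t\rangle\le NR.\tag{16}$$
By Hölder's inequality, $\mathbb E\sum_{t\le n}c_t\le An^{1/k}R^{1-1/k}$.

The support of $p^*$ contains two profiles that differ in one player's action. As there are no ties, one of them is not an equilibrium. For small $\delta$, this profile has probability at least some $\pi>0$ whenever $\|e_t\|\le\delta$. By (16), the expected number of rounds with $\|e_t\|>\delta$ is at most $AR$. So the expected number of non-equilibrium rounds is at least $\pi n/2$ when $n/R$ is large enough.

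Finally, stop corrupting after round $n$, or just before the cost would exceed $C$. If the constant in the hypothesis on $C$ is large enough, Markov's inequality bounds the probability of an early stop by $\pi/4$. The stopped environment satisfies (2) and has $\mathrm{Off}_n\ge\pi n/4$. □

### E.2 Proof of Proposition 3

The game has no ties. Its full face has only the uniform equalizer, and $J_F$ is invertible there. Hence it is regular.

Fix a large $T$. Set all losses to zero before round $\lceil\sqrt T\rceil$, which keeps the scores at zero. Afterwards, with $x_{t,i}=p_{t,i}(+)-p_{t,i}(-)$, use
$$\ell_{t,i}(s)=\tfrac12-\tfrac18s_1s_2+\tfrac18s_i(x_{t,1}+x_{t,2})\in[\tfrac18,\tfrac78].$$
Action $\pm1$ of player $i$ then has mean loss $\frac12\pm\frac18x_{t,i}$. The player's conditional regret against the uniform mixture is $x_{t,i}^2/8$.

Fix a player and drop its index. Let $D_t=L_{t,+}-L_{t,-}$. Its increment $\xi_t$ has mean $x_t/4$, and $x_t$ has the opposite sign to $D_t$. While $|D_t|\le\sqrt t$, we have $|x_t|\asymp|D_t|/\sqrt t$ and $1/8\le|\xi_t|\le A$. Thus $U_t=D_t^2/\sqrt t$ satisfies
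$$U_{t+1}-U_t\le-2\kappa x_t^2+A/\sqrt t+m_t,\tag{17}$$
where $m_t$ is a martingale difference with $|m_t|\le A|x_t|$.

Stop the attack at the first time $\theta\le T+1$ at which one of the following occurs:

- the horizon has ended;
- $|D_t|>\sqrt t$ for either player;
- for either player, the sum of $m_t-\kappa x_t^2$ over some completed interval exceeds $T^{1/8}$.

By Hoeffding's lemma, $\exp(\kappa'\sum(m_t-\kappa x_t^2))$ is a supermartingale for a small $\kappa'>0$. The third event therefore has probability at most $2Te^{-\kappa'T^{1/8}}$.

When $U_t$ exceeds a constant, $A/\sqrt t\le\kappa x_t^2$. Summing (17) from the last time $U_t$ was below that constant gives $U_t\le A+T^{1/8}$ through $\theta$. Since $\sqrt t\ge T^{1/4}$, the second event never occurs.

Summing (17) from the start gives $\sum_{t<\theta}x_t^2\le A\sqrt T$ pathwise. By Cauchy–Schwarz, the total corruption is at most $AT^{3/4}$.

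Finally, with sums over the attack rounds after the initial phase,
$$AT^{5/8}\ge\mathbb ED_\theta^2=\mathbb E\sum_{t<\theta}\big(\xi_t^2-\tfrac12|D_t||x_t|\big)\ge\kappa T-A\sqrt T\,\mathbb E\sum_{t<\theta}x_t^2.$$
So $\mathbb E\sum_{t<\theta}x_t^2\ge\kappa\sqrt T$. Rounds after an early stop change the expected regret by $o(1)$. Hence $\mathrm{Reg}^i_T\ge\kappa\sqrt T$. Taking $T=\lfloor(C/A)^{4/3}\rfloor$ proves the claim. □

## F RELATED WORK

### F.1 Corruption and steering

Anonymous (2027) charges corruption to a potential with bounded sensitivity. Lemma 6 follows that principle with a different potential and no reference action. Tsuchiya et al. (2025) bound regret for corrupted learning dynamics with full-information feedback. Such bounds control time-averaged play and do not give convergence to a pure equilibrium.

Using a learner's regret guarantee to bound the cost of manipulating it is an idea found in game redesign (Ma et al., 2022) and steering (Zhang et al., 2024). Those works steer to pure targets or use recommendations. Theorem 2 applies the idea to a mixed target through a restoring loss.

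### F.2 Bandit learning in games

Ito et al. (2025) prove logarithmic self-play regret for Tsallis-INF in zero-sum games whose unique equilibrium is pure. In potential games without corruption, Héliou et al. (2017) prove asymptotic convergence under bandit feedback. Cui et al. (2022) give polynomial Nash-regret rates for congestion games, and Dong et al. (2024) do so for potential games. Those rates need no regularity and have explicit constants, so Theorem 1 does not subsume them.

Generic convergence to pure equilibria was established for multiplicative weights by Kleinberg et al. (2009) and for best-response dynamics by Swenson et al. (2018). Escape from unstable points through noise goes back to Pemantle (1990). The finite improvement property used in Appendix D is due to Monderer & Shapley (1996). Our analysis quantifies how much corruption is needed to suspend these mechanisms.
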